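# Exact Approximation Thresholds for Morphism-Based Alignment and Pattern Extraction on Unordered Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A multiple alignment of $n$ data is a consistent family of structure-preserving partial mappings, or morphisms, between them. For any transitive family of morphisms with metric costs, the center star algorithm builds such an alignment from optimal pairwise morphisms and loses a factor of at most $2-2/n$. In this paper, we prove that this ratio is optimal for every fixed $n\ge3$, unless P = NP. It is NP-hard to approximate the sum-of-pairs alignment of $n$ unlabeled, unordered trees of unbounded degree within $2-2/n-\varepsilon$, for any $\varepsilon>0$. This holds for top-down, semigroup and constrained morphisms, although two trees can be aligned optimally in polynomial time under each of them. The same construction gives the exact threshold $2-2/n$ for the median tree, and the exact threshold $n-1$ for pattern extraction measured by the number of deleted vertices. We also determine the thresholds for alignment and pattern extraction when an oracle solves these problems on any $l<n$ of the input trees. In particular, the $l$-star ratio $2-l/n$ of Bafna, Lawler and Pevzner is then optimal whenever $l-1$ divides $n-1$.

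## 1 Introduction

Comparing two structured data is often easy, while learning requires us to compare many at once. The standard way to pass from two to many is to choose one datum as a center and match all the others to it. Gusfield (1993) proved that this *center star algorithm* approximates the sum-of-pairs alignment of $n$ strings within $2-2/n$. Bandelt, Crama and Spieksma (1994) obtained the same ratio for multi-dimensional assignment, following the ratio $4/3$ of Crama and Spieksma (1992) for $n=3$. Shin and Shepard (2020) explained the guarantee in general terms: it needs only a metric cost and a family of morphisms closed under composition. They also asked for efficient algorithms with good error bounds for pattern extraction. Their algorithm for that problem relies on *pivots*, and computing a pivot is itself an optimization over all the data.

For strings, the center star can be beaten. Pevzner (1992) obtained $2-3/n$, Bafna, Lawler and Pevzner (1997) obtained $2-l/n$ for every fixed $l$, and dynamic programming is exact in polynomial time when $n$ is fixed. This raises a basic question about the abstract theory. If we can compare two data optimally, how well can we compare $n$ of them?

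In this paper, we answer the question exactly, assuming P ≠ NP. The hard instances are unlabeled, unordered trees of unbounded degree. Our results are as follows.

1. For every fixed $n\ge3$, the best polynomial-time ratio for multiple alignment and for the median is $2-2/n$. For three trees, it is $4/3$.
2. For pattern extraction, measured by the number of deleted vertices, the best ratio is $n-1$. Hence, no constant ratio is possible when $n$ is part of the input.
3. If optimal solutions for any $l<n$ of the input data are available for free, then gluing them along a center is still optimal, for both alignment and pattern extraction.

The three statements also hold for graphs under isomorphisms between induced subgraphs, provided that optimal pairwise morphisms are supplied. We make no hardness claim about strings or ordered trees.

The closest earlier lower bounds known to us are the following. Multiple sequence alignment is NP-hard when $n$ is unbounded (Wang and Jiang 1994; Elias 2006). The agreement subtree problem is NP-hard for three trees (Amir and Keselman 1997). The *size* of a largest agreement subtree or common subtree is hard to approximate (Hein et al. 1996; Akutsu and Halldórsson 2000), but this does not bound the ratio for the number of deletions. Indeed, when leaves have distinct labels, the number of deleted leaves can be approximated within 3 for every $n$ (Berry et al. 2009). For a fixed number of inputs, Azgor et al. (2026) recently showed that the Ulam median of four permutations is NP-hard to approximate within $35/34-\varepsilon$. We know of no earlier hardness result that reaches the center star ratio for a fixed $n\geq 3$.

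Our proof borrows the nesting of matching instances from Hein et al. (1996). It also uses parity joins (Edmonds and Johnson 1973) and distances between cosets of a linear code, as in Khot and Naor (2006). The new ingredient is a gadget that keeps all pairwise distances fixed, yet forces the full loss of the center star unless three-dimensional matching has been solved.

## 2 The morphism-based setting

### 2.1 Mathematical notations

- $[n]$ denotes $\{1,\dots,n\}$.
- For a one-to-one partial mapping $\mu$, we write $\mathrm{Dom}(\mu)$, $\mathrm{Ran}(\mu)$ and $|\mu|$ for its domain, range and cardinality.
- Trees are rooted and unordered. Two vertices are *comparable* if they are equal or one is an ancestor of the other.
- A subset of a finite set is identified with its indicator vector over $\mathbb F_2$. In particular, $p+q$ denotes $\{p\}\triangle\{q\}$.

### 2.2 Introductory illustration

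Let $p_1,p_2,p_3,o$ be distinct vertices of a connected graph. Suppose that the $i$-th datum may choose any edge set $J_i$ whose vertices of odd degree are $p_i$ and $o$. Two data pay the Hamming distance between their choices.

If $p_1,p_2,p_3$ form a triangle, any two data can arrange to pay 1. However, the three differences $J_i+J_j$ sum to zero, so they cannot be the three sides of the triangle. The best total is $1+1+2=4$.

Now add a hyperedge $\{p_1,p_2,p_3\}$ that counts as a single coordinate and can carry any of the three pairs. The best total drops to 3, while the pairwise optima remain 1. Our reduction builds many such gadgets. To reach the second situation in even a small fraction of them, an algorithm must solve an NP-hard problem.

### 2.3 Data, morphisms, and costs

We use the framework of Shin and Shepard (2020). A datum is a finite set of labeled elements. Each pair of data $X,Y$ has a set $\mathcal M_{X,Y}$ of one-to-one partial mappings, called morphisms. The family $\mathcal M$ is *transitive* if it contains the identities and is closed under inverse and composition.

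Let $\psi$ be a metric on the labels together with a gap symbol $\perp$. Writing elements in place of their labels, we define

$$\Psi(\mu)=\sum_{(x,y)\in\mu}\psi(x,y)+\sum_{x\in X\setminus \mathrm{Dom}(\mu)}\psi(x,\perp)+\sum_{y\in Y\setminus \mathrm{Ran}(\mu)}\psi(\perp,y).$$

The distance $d(X,Y)$ is the minimum of $\Psi$ over $\mathcal M_{X,Y}$. Data are *unlabeled* if all their elements carry one label, whose gap cost is normalized to 1. In that case, $\Psi(\mu)=|X|+|Y|-2|\mu|$.

Two kinds of mappings between trees are important for us.

- A *top-down* morphism is an isomorphism between two subtrees that contain the respective roots, or is empty (cf. Selkow 1977).
- A *weak* morphism is a one-to-one partial mapping such that $x,x'$ are comparable if and only if $\mu(x),\mu(x')$ are comparable.

A family on trees is *admissible* if it contains all top-down morphisms and consists of weak morphisms. Examples are the top-down family, the partial semigroup isomorphisms of Shin and Shepard (2020), and the mappings of the degree-two distance (Zhang, Wang, and Shasha 1996), the constrained distance (Zhang 1996) and the distance of Taï (1979).

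For graphs, the elements are the vertices, and an *induced* morphism is an isomorphism between induced subgraphs.

### 2.4 Three problems and their thresholds

Each problem takes data $X_1,\dots,X_n$ as input.

> **Morphism-based Multiple Alignment (MMA).** An *alignment* consists of morphisms $\mu_{ij}\in\mathcal M_{X_i,X_j}$ with $\mu_{ji}=\mu_{ij}^{-1}$ and $\mu_{ij}\supseteq\mu_{kj}\circ\mu_{ik}$ for distinct $i,j,k$. Minimize $\sum_{i<j}\Psi(\mu_{ij})$.

Equivalently, an alignment partitions all the elements into *columns*, each with at most one element of each datum, so that the resulting pairwise mappings are morphisms.

> **Median.** Find a datum $Y$ and morphisms $\nu_i\in\mathcal M_{Y,X_i}$ that minimize $\sum_i\Psi(\nu_i)$.

> **Morphism-based Pattern Extraction (MPE), deletion form.** A *pattern* of size $s$ is an alignment in which every $\mu_{ij}$ is a label-preserving bijection $P_i\to P_j$, for some subsets $P_i\subseteq X_i$ of size $s$. Minimize $\sum_i(|X_i|-s)$.

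Under the duality theorem of Shin and Shepard (2020), the last problem is the distance form of their pattern extraction problem with exact label matching.

An *$l$-oracle* accepts any set of at most $l$ of the **input** data. It returns a largest pattern for them, or an alignment that minimizes $\sum w_{ij}\Psi(\mu_{ij})$ for given weights $w_{ij}\ge0$. For $2\le l<n$, write $n-1=a(l-1)+b$ with $0\le b<l-1$, and define

$$\kappa=a\binom l2+\binom{b+1}2,\qquad \alpha(n,l)=2-\frac{\kappa}{\binom n2},\qquad \beta(n,l)=\left\lceil\frac{n-1}{l-1}\right\rceil .$$

If $l-1$ divides $n-1$, then $\alpha(n,l)=2-l/n$. In particular, $\alpha(n,2)=2-2/n$ and $\beta(n,2)=n-1$.

**Theorem 1** *Fix integers $n>l\ge2$.*

*(a) For every transitive family, polynomial-time algorithms with an $l$-oracle approximate MMA within $\alpha(n,l)$ and MPE within $\beta(n,l)$. With a 2-oracle, the median is approximated within $2-2/n$.*

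*(b) Consider any admissible family on trees, or the induced morphisms on graphs. Unless P = NP, none of the three ratios can be lowered by a constant $\varepsilon>0$ by a polynomial-time algorithm with the same oracle. This holds even for unlabeled inputs.*

The top-down, semigroup and constrained families are transitive. Their pairwise problems are solved in polynomial time by dynamic programming with bipartite matching (*e.g.*, Zhang 1996; Kao et al. 2001), so a 2-oracle comes for free.

**Corollary 1** *Assume P ≠ NP, and fix $n\ge3$. For unordered trees under top-down, semigroup or constrained morphisms, the best polynomial-time ratios for MMA, the median and MPE are exactly $2-2/n$, $2-2/n$ and $n-1$.*

Section 3 proves part (a) by known arguments. Sections 4 to 6 prove part (b).

## 3 Star algorithms

**Lemma 1** *For one-to-one partial mappings $\mu$ from $X$ to $Y$ and $\nu$ from $Y$ to $Z$, we have $\Psi(\nu\circ\mu)\le\Psi(\mu)+\Psi(\nu)$.*

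*Proof.* Form a triple $(\mu^{-1}(y),y,\nu(y))$ for each $y\in Y$, writing $\perp$ for undefined entries. Add $(x,\perp,\perp)$ and $(\perp,\perp,z)$ for the remaining $x\in X$ and $z\in Z$. Each of the three costs is a sum over these triples, and the triangle inequality applies to every triple. □

*Proof of Theorem 1(a).* For MMA, we follow Bafna, Lawler and Pevzner (1997). Choose a center $c\in[n]$. Divide the other indices into $a$ groups of size $l-1$ and, if $b>0$, one group of size $b$. A group together with $c$ is a *block*. Exactly $\kappa$ pairs lie inside blocks.

In a block $I$, give weight $1+n-|I|$ to the pairs containing $c$ and weight 1 to the others, and call the oracle. Merge the columns of different blocks that share an element of $X_c$. For $i,j$ in different groups, this gives $\mu_{ij}=\mu_{cj}\circ\mu_{ic}$, which is a morphism.

By Lemma 1, the cost of the result is at most the sum of the weighted optima of the blocks. This is at most $\sum w_{ij}\Psi(\widehat\mu_{ij})$, where $\widehat\mu$ is an optimal alignment and pairs outside blocks have weight 0. The total weight is $2\binom n2-\kappa$. Averaging over all permutations of $[n]$ shows that the best of them achieves the ratio $\alpha(n,l)$.

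For the median, Lemma 1 gives $\sum_{i<j}d(X_i,X_j)\le(n-1)\,\mathrm{OPT}$. Hence, some input $X_c$ satisfies $\sum_jd(X_c,X_j)\le\frac2n(n-1)\,\mathrm{OPT}$.

For MPE, we use a grouping argument like the one for strings in Das and Saha (2022). Let $X_c$ be a smallest input, let $s^*$ be the optimal size, and put $e_i=|X_i|-s^*$. Form $\beta=\beta(n,l)$ blocks as above, and obtain a largest pattern for each. Each omits at most $e_c$ elements of $X_c$.

Let $D\subseteq X_c$ be the intersection of these patterns. The identity on $D$ is a morphism, because it is a composition of mappings $\mu^{-1}\circ\mu$. Restricting to $D$ and composing through $X_c$ gives a pattern for all the data, of size at least $s^*-(\beta-1)e_c$. Its cost is at most $\sum_i(e_i+(\beta-1)e_c)\le\beta\sum_ie_i$. □

## 4 Rigid trees

A *skeleton* is a tree in which no node has exactly one child. Every node $v$ has a positive integer *tag* and a *bit* in $\{0,1\}$.

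Fix a positive integer $B$, and put $\lambda=2B+2$. The *expansion* of a skeleton is the unlabeled tree obtained by replacing each node $v$ with a path of $\lambda\cdot\mathrm{tag}(v)+\mathrm{bit}(v)$ vertices. The path of a child hangs from the last vertex of the path of its parent.

**Lemma 2** *Let $\mu$ be a weak morphism between the expansions of skeletons $S$ and $S'$, with $\Psi(\mu)\le B$. Then there is a unique isomorphism $\sigma:S\to S'$ such that $\mu$ sends the matched vertices in the path of $v$ into the path of $\sigma(v)$. It preserves tags, and*

$$\Psi(\mu)\ge\sum_{v\in S}|\mathrm{bit}(v)-\mathrm{bit}(\sigma(v))|.\tag{1}$$

*Proof.* Since $\lambda>B$, every path contains a matched vertex. For $x\in\mathrm{Dom}(\mu)$, let $C(x)$ be the set of vertices of $\mathrm{Dom}(\mu)$ comparable with $x$. Let $x$ and $x'$ be matched vertices in the paths of $v$ and $v'$.

- If $v=v'$, then $C(x)=C(x')$.
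- If $v$ is a proper ancestor of $v'$, then $C(x)\supsetneq C(x')$. The inclusion is strict because $v$ has a child that is not comparable with $v'$.
- If $v$ and $v'$ are incomparable, neither set contains the other.

Thus, comparability among the matched vertices determines both their partition into paths and the ancestor order of those paths. The same holds in $\mathrm{Ran}(\mu)$, so $\mu$ induces the required isomorphism.

The paths of $v$ and $\sigma(v)$ contain equally many matched vertices. Therefore, the differences of their lengths sum in absolute value to at most $\Psi(\mu)\le B$. Different tags would produce a difference of at least $\lambda-1>B$. Hence, the tags agree, and Eq. (1) follows. □

**Lemma 3** *Suppose that weak morphisms $\mu_{ij}$ between expansions form an alignment, and that each has cost at most $B$. Then their isomorphisms satisfy $\sigma_{ij}=\sigma_{kj}\circ\sigma_{ik}$ for distinct $i,j,k$.*

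*Proof.* At most $2B<\lambda$ vertices lie outside the domain of $\mu_{kj}\circ\mu_{ik}$. Hence, the path of each node $v$ has a vertex inside that domain. Its image lies in the path of $\sigma_{kj}(\sigma_{ik}(v))$. It also lies in the path of $\sigma_{ij}(v)$, because $\mu_{ij}\supseteq\mu_{kj}\circ\mu_{ik}$. □

Consequently, children with equal tags can be permuted by an alignment, while children with distinct tags must correspond in the prescribed way.

## 5 The gadget

Fix $n>l\ge2$ and integers $h\ge1$ and $Q\ge2$. Everything in this section has size depending only on these constants.

### 5.1 Points, hyperedges, and chains

Put $H=h\binom n2$. Assign a pair $\pi(s)\subseteq[n]$ to each *level* $s\in[H]$, so that every pair receives exactly $h$ levels.

A *point* is a tuple $p=(i,L_1,\dots,L_H)$, where $i\in[n]$ and $L_s\subseteq\{0,\dots,Q-1\}$. We call $i$ the *owner* of $p$ and write $L_s(p)$ for its $s$-th list. We define two kinds of hyperedges on the points.

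- A *short* hyperedge is any set of at least 2 and at most $l$ points with distinct owners.
- A *full* hyperedge is a set $\{p_1,\dots,p_n\}$, with $p_i$ owned by $i$, that satisfies the following at every level $s$. If $\pi(s)=\{i,j\}$, then the lists $L_s(p_k)$ for $k\notin\{i,j\}$ are all equal, and

$$L_s(p_i)\cap L_s(p_j)\cap L_s(p_k)\ne\emptyset\qquad(k\notin\{i,j\}).\tag{2}$$

A *chain* $J$ assigns to each hyperedge $e$ a subset $J(e)\subseteq e$ of even size. Chains form a vector space over $\mathbb F_2$, and the *boundary* $\partial J=\sum_eJ(e)$ is linear in $J$. We write $\mathrm{dist}(J,J')$ for the number of hyperedges on which $J$ and $J'$ differ.

Fix a point $o$, and define

$$\mathcal J(p)=\{J\mid\partial J=p+o\}.$$

The two-point hyperedges connect all the points, so each $\mathcal J(p)$ is a coset of $\ker\partial$. These cosets have a common size $K$. We have $K\ge2$, because three points with distinct owners form a triangle.

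### 5.2 Generic terminals

Let $p_1,\dots,p_n$ be points, with $p_i$ owned by $i$. We call them *terminals*. They are *generic* if, for all distinct $i,j,k$, Eq. (2) fails at some level $s$ with $\pi(s)=\{i,j\}$.

For generic terminals, a full hyperedge contains at most two of them. Hence, every hyperedge contains at most $l$ of them. The next lemma gives the loss for alignments.

**Lemma 4** *If the terminals are generic and $J_i\in\mathcal J(p_i)$, then*

$$\sum_{i<j}\mathrm{dist}(J_i,J_j)\ge2\binom n2-\kappa .$$

*Proof.* All the distances are positive, because the boundaries differ. Let $\Gamma$ be the graph on $[n]$ whose edges are the pairs at distance 1. It suffices to show that $\Gamma$ has at most $\kappa$ edges.

For an edge $ij$, the chain $J_i+J_j$ is supported on one hyperedge $e_{ij}$. Its value there must be its boundary $\{p_i,p_j\}$. Give the edge $ij$ the color $e_{ij}$.

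The chains $J_i+J_j$ sum to zero along any cycle of $\Gamma$. The point $p_j$ occurs only in the two terms that belong to the cycle edges at $j$. These two occurrences cancel only if the two edges have the same color. Therefore, every cycle is monochromatic.

Any two edges of a biconnected component lie on a common cycle, so each such component is monochromatic. Its terminals lie in one hyperedge, and it has at most $l$ vertices. Let $n_1,n_2,\dots$ be the numbers of vertices of the biconnected components, counting bridges as components. Then $\sum_t(n_t-1)\le n-1$ and $n_t\le l$. Convexity gives $\sum_t\binom{n_t}2\le\kappa$. □

For patterns, we must also exclude connections that pass through points other than the terminals. Consider the bipartite incidence graph of the points and the *full* hyperedges.

**Lemma 5** *If the terminals are generic, then a subtree of this incidence graph with $t$ hyperedges contains at most $t+1$ terminals.*

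*Proof.* Let $T$ be a counterexample with the fewest nodes. Minimality has three consequences.

1. Every leaf of $T$ is a terminal, since any other leaf could be removed.
2. Every hyperedge has degree at least 3 in $T$. Removing a hyperedge of degree 2 leaves two smaller trees with $t-1$ hyperedges in total, and hence at most $t+1$ terminals.
3. Every terminal in $T$ is a leaf. Otherwise, $T$ is the union of two smaller trees that share only this terminal, and it again has at most $t+1$ terminals.

Remove the terminals from $T$ to obtain a tree $T'$. A full hyperedge contains at most two terminals, so $T'$ has at least two nodes. Each leaf of $T'$ is a hyperedge whose neighbors in $T$ are two terminals and one other point. Associate with this leaf the pair of owners of its two terminals. By item 3, the pairs of different leaves are disjoint.

Call a hyperedge an *obstacle* for $\{i,j\}$ if it has exactly three neighbors in $T$, none of them is a terminal, and two of them are owned by $i$ and $j$. An obstacle has degree 3 in $T'$, and it cannot be an obstacle for two disjoint pairs. A tree has more leaves than nodes of degree at least 3. Therefore, some leaf $e_0$ of $T'$ has a pair $\{i,j\}$ with no obstacle.

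We walk in $T$ away from $e_0$, visiting only points whose owners are outside $\{i,j\}$. The third neighbor $r_0$ of $e_0$ is such a point. Suppose that the current point is not a terminal. By item 1, we can continue to a new hyperedge $e$, and by item 2, $e$ has at least two further neighbors.

If all those neighbors were owned by $i$ or $j$, there would be exactly two of them. They would not be terminals, because $p_i$ and $p_j$ are adjacent in $T$ only to $e_0$. Then $e$ would be an obstacle. Hence, the walk can continue, and it eventually reaches a terminal $p_k$ with $k\notin\{i,j\}$.

Let $s$ be any level with $\pi(s)=\{i,j\}$. Consecutive points of the walk lie in a full hyperedge and have owners outside $\{i,j\}$, so they have the same $s$-th list. Thus, $L_s(p_k)=L_s(r_0)$. Since $e_0$ contains $p_i$, $p_j$ and $r_0$, Eq. (2) holds for $p_i,p_j,p_k$. This is true at all such levels, which contradicts genericity. □

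**Lemma 6** *If the terminals are generic and $J_i\in\mathcal J(p_i)$, then there are at least $\beta(n,l)$ hyperedges $e$ on which $J_1(e),\dots,J_n(e)$ are not all equal.*

*Proof.* Let $F$ be the set of these hyperedges. The chain $J_i+J_j$ is supported on $F$, so its boundary meets each connected component of $F$ in an even number of points. This boundary is $\{p_i,p_j\}$. Hence, $F$ connects all the terminals.

Suppose that $F$ has $f$ full and $f'$ short hyperedges. Start from isolated points and add the full hyperedges of $F$. By Lemma 5, at least $n-f$ components then contain terminals. Each short hyperedge reduces that number by at most $l-1$. Therefore, $f+(l-1)f'\ge n-1$, and $|F|\ge(n-1)/(l-1)$. □

## 6 Hardness of approximation

### 6.1 Nested matchings

We reduce from bounded three-dimensional matching with a gap at perfect matchings.

**Theorem 2 (Petrank 1994, building on Kann 1991)** *There are constants $\delta>0$ and $\Delta$ for which the following is NP-hard. We are given $\mathcal T\subseteq U\times V\times W$, where $U,V,W$ are disjoint sets of size $m$ and every element lies in at most $\Delta$ triples. We must distinguish the case that $\mathcal T$ has $m$ disjoint triples from the case that it has at most $(1-\delta)m$.*

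We may assume $m\ge2$. Fix $\eta>0$, and choose the constants $h$ and $Q$ of Section 5 so that

$$n^3\left((1-\delta)^h+\frac{5\Delta^2}{Q}\right)\le\eta.\tag{3}$$

Let $\mathcal G$ be a family of hash functions $\mathcal T\to\{0,\dots,Q-1\}$ under which two distinct triples collide with probability at most $1/Q$. Such a family, with at least two members, can be listed in polynomial time (Carter and Wegman 1979). For an element $x$, let $\Lambda(x)$ be the set of triples that contain $x$.

At a level $s$ with $\pi(s)=\{i,j\}$ and $i<j$, index $i$ *uses* $V$, index $j$ uses $W$, and every other index uses $U$. We define the skeleton $S_i$ from the root downward.

1. For $s=1,\dots,H$, every node at depth $s-1$ has one child for each element of the set that $i$ uses at level $s$. Thus, a node at depth $H$ is a word $x=(x_1,\dots,x_H)$.
2. The node $x$ has a child $(x,g)$ for each $g\in\mathcal G$. With this child, we associate the point
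$$p_i(x,g)=\bigl(i,\ g(\Lambda(x_1)),\dots,g(\Lambda(x_H))\bigr).$$
3. The node $(x,g)$ has a child $(x,g,J)$ for each $J\in\mathcal J(p_i(x,g))$. We call these nodes *gadgets*.
4. A gadget has a leaf $(e,w)$ for each hyperedge $e$ and each subset $w\subseteq e$ of even size. The bit of this leaf is 1 if and only if $J(e)=w$.

The tag of $(x,g)$ is the index of $g$, and the tag of a leaf is the index of $(e,w)$, in fixed enumerations common to all the skeletons. All other tags are 1, and all other bits are 0.

Each skeleton has $G=m^H|\mathcal G|K$ gadgets. Let $X_i$ be the expansion of $S_i$ with $B=2n^2G$. Every gadget has exactly one leaf with bit 1 for each hyperedge, so all the $X_i$ have the same size $N$. Since $H$ and the objects of Section 5 are constant, the construction takes polynomial time.

### 6.2 Building patterns

**Lemma 7** *Let $I\subseteq[n]$ with $|I|\ge2$, and suppose that we are given isomorphisms that identify the first $H$ levels of the skeletons $S_i$, $i\in I$. Suppose also that, for all corresponding words $(x^{(i)})_{i\in I}$ and all $g$, the points $p_i(x^{(i)},g)$ lie in a common hyperedge. Then we can construct in polynomial time a top-down pattern for $(X_i)_{i\in I}$ of size $N-G$.*

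*Proof.* Match the nodes $(x^{(i)},g)$ that have the same $g$. Let $p_i$ be their points, and let $e$ be a hyperedge containing them.

Fix $c\in I$. Match each $J_c\in\mathcal J(p_c)$ with the chain $J_i$ obtained by adding $p_c+p_i$ to $J_c(e)$. This is a bijection from $\mathcal J(p_c)$ to $\mathcal J(p_i)$. Finally, match the leaves by their tags.

The matched chains agree outside $e$. In each gadget of $X_i$, delete the last vertex of the path of the leaf $(e,J_i(e))$. After these $G$ deletions, corresponding paths have equal lengths, so the remaining trees are isomorphic. □

### 6.3 The gap

**Theorem 3** *The trees $X_1,\dots,X_n$ have the following properties.*

*(i) For every $I\subseteq[n]$ with $2\le|I|\le l$, a top-down pattern for $(X_i)_{i\in I}$ of size $N-G$ can be computed in polynomial time. Every weak morphism between $X_i$ and $X_j$, $i\ne j$, costs at least $2G$.*

*(ii) If $\mathcal T$ has $m$ disjoint triples, then all $n$ trees have a top-down pattern of size $N-G$.*

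*(iii) If $\mathcal T$ has at most $(1-\delta)m$ disjoint triples, then every alignment by weak morphisms costs at least $(1-\eta)\,\alpha(n,l)\cdot2G\binom n2$. Furthermore, every pattern by weak morphisms has size at most $N-(1-\eta)\,\beta(n,l)\,G$.*

*Proof.* (i) Identify $U,V,W$ by arbitrary bijections. Any set of between 2 and $l$ points with distinct owners is a short hyperedge, so Lemma 7 applies.

For the lower bound, we may assume that the morphism costs at most $B$. By Lemma 2, it matches gadgets with gadgets and matches their leaves by tags. Two matched gadgets with chains $J_i$ and $J_j$ contribute exactly $2\,\mathrm{dist}(J_i,J_j)$ to the sum in Eq. (1). Their points have different owners, so this contribution is at least 2.

(ii) At every level, identify $U,V,W$ by the perfect matching. Consider corresponding words at a level $s$ with $\pi(s)=\{i,j\}$. All indices outside $\{i,j\}$ have the same element of $U$. Together with the elements of $i$ and $j$, it forms a triple $\tau\in\mathcal T$, and $g(\tau)$ belongs to all the $s$-th lists. Hence, the $n$ points form a full hyperedge, and Lemma 7 applies.

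(iii) Consider an alignment by weak morphisms. If some pair costs more than $B$, the bound on alignments is immediate. So is the bound on patterns, because every pair in a pattern of size $s$ costs $2(N-s)$. We may therefore assume that Lemmas 2 and 3 give consistent, tag-preserving isomorphisms between the skeletons.

Choose a uniformly random gadget of $S_1$, and let $(x^{(i)},g,J_i)$ be the corresponding gadget of $S_i$. The tags ensure that $g$ is the same for all $i$. The words $x^{(i)}$ are determined by $x^{(1)}$, so $g$ is uniform and independent of them. We claim that the terminals $p_i=p_i(x^{(i)},g)$ are generic with probability at least $1-\eta$.

Fix distinct $i,j,k$ with $i<j$, and a level $s$ with $\pi(s)=\{i,j\}$. Condition on the first $s-1$ letters of $x^{(1)}$. The isomorphisms match the $m$ children bijectively, so

$$\bigl(x^{(k)}_s,\ x^{(i)}_s,\ x^{(j)}_s\bigr)$$

is uniform over $m$ disjoint triples of $U\times V\times W$. At most $(1-\delta)m$ of them belong to $\mathcal T$. Thus, the probability of obtaining a member of $\mathcal T$ at all $h$ levels of $\{i,j\}$ is at most $(1-\delta)^h$.

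Otherwise, fix such a level at which the triple $(u,v,w)$ is not in $\mathcal T$. Then $\Lambda(u)\cap\Lambda(v)\cap\Lambda(w)$ is empty. Eq. (2) can hold there only if $g$ has a collision among the at most $3\Delta$ triples in these three sets. This has probability at most $5\Delta^2/Q$. A union bound over $i,j,k$ and Eq. (3) prove the claim.

By Eq. (1), the alignment costs at least the sum, over corresponding gadgets, of $2\sum_{i<j}\mathrm{dist}(J_i,J_j)$. Applying Lemma 4 to the generic gadgets gives the lower bound

$$(1-\eta)\,G\cdot2\left(2\binom n2-\kappa\right)=(1-\eta)\,\alpha(n,l)\cdot 2G\binom n2 .$$

Now suppose that the alignment is a pattern. Consider corresponding gadgets and a hyperedge $e$ with $J_j(e)\ne J_1(e)$ for some $j$. The path of the leaf $(e,J_1(e))$ is longer in $X_1$ than in $X_j$. The pattern maps its vertices in the former path injectively into the latter, so it omits a vertex of the former. By Lemma 6, it omits at least $\beta(n,l)$ vertices in each generic gadget of $X_1$. □

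### 6.4 Proof of Theorem 1(b)

Let $\mathcal M$ be admissible. It contains the top-down morphisms of Theorem 3(i) and (ii), and its morphisms obey the lower bounds of (i) and (iii).

First, the reduction can simulate the $l$-oracle. In the patterns of (i), every pair costs $2G$, which is the minimum possible. These patterns are therefore largest patterns, and they are optimal alignments for all non-negative weights.

In case (ii), MMA has a solution of cost $2G\binom n2$, and MPE has a solution of cost $nG$. In case (iii), the optima are at least $(1-\eta)\alpha(n,l)$ and $(1-\eta)\beta(n,l)$ times these values. For $\eta$ small enough in terms of $n$ and $\varepsilon$, an algorithm that lowers either ratio by $\varepsilon$ distinguishes the two cases of Theorem 2.

For the median, use the construction with $l=2$. In case (ii), the common subtree is a solution of cost $nG$. In case (iii), let $Y$ and $\nu_1,\dots,\nu_n$ be any solution. The mappings $\nu_j\circ\nu_i^{-1}$ form an alignment by weak morphisms. Lemma 1 and Theorem 3(iii) give

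$$(n-1)\sum_i\Psi(\nu_i)\ge(1-\eta)\cdot2G(n-1)^2 .$$

The gap is therefore at least $(1-\eta)(2-2/n)$.

Finally, replace each $X_i$ by its comparability graph, in which distinct comparable vertices are adjacent. Induced morphisms between these graphs are exactly the weak morphisms between the trees, with the same costs. For an arbitrary median graph $Y$, the mappings $\nu_j\circ\nu_i^{-1}$ are again induced morphisms. Hence, the same argument proves the statement for graphs. □

## 7 Future work

Theorem 1 determines, assuming P ≠ NP, what can be guaranteed from transitivity and exact comparison of small groups. Any better algorithm must use a further property of the data, as dynamic programming uses the order of a string.

Our reduction needs many nested levels of matching, and its polynomial degree grows as $\varepsilon$ decreases. We do not know whether $2-2/n$ is already optimal for a fixed $n$ when the data are plain sets with metric labels. That case is the multi-dimensional assignment problem of Bandelt, Crama and Spieksma (1994). It would also be useful to determine the thresholds for trees of each fixed height.
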